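# The conditioning of a random split equality problem: an exact limit that is not universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection algorithms for the split equality problem are tested on random instances whose difficulty varies greatly with the dimensions. We consider the problem $Ax=By$, $y\ge 0$, where the entries of $A$ and $B$ are independent, identically distributed and bounded, with any mean, and the dimensions grow proportionally. We find the exact limit of its normalized distance to ill-posedness. When nonzero solutions exist, the limit is given by a variational formula and can depend on more than the mean and variance of the entries. We determine the exact range of dimensions in which it does not. For entries uniform on $[0,1]$, we deduce the asymptotic worst-case rate of the inertial projection algorithm with constant parameters and stepsize below $\|[A\ B]\|^{-2}$. This rate is exact when $A$ has no more rows than columns, and beyond the threshold at which nonzero solutions disappear. In between, and for the self-adaptive stepsize, we obtain one-sided bounds.

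**Keywords:** Split equality problem, inertial projection algorithm, condition number, random matrix, universality.

**MSC:** 47J25, 60B20, 90C31.

## 1. Introduction

We study the split equality problem (SEP) of Moudafi [12] in finite dimensions.

**Problem 1.1.** Given $A\in\mathbb R^{J\times N}$, $B\in\mathbb R^{J\times M}$ and closed convex sets $C,Q$, find $x\in C$ and $y\in Q$ with $Ax=By$.

Put $n=N+M$, $z=(-x,y)$, $G=[A\ B]$ and $S=(-C)\times Q$. The SEP then asks for $z\in S$ with $Gz=0$. Dong and Jiang [6] proposed the following method.

**Algorithm 1.2.**
$$\bar z_k=z_k+\alpha_k(z_k-z_{k-1}),\qquad z_{k+1}=P_S(\bar z_k-\gamma_kG^TG\bar z_k).$$

They use the self-adaptive stepsize of [5],
$$\gamma_k=\frac{\sigma_k\|G\bar z_k\|^2}{\max\{\|A^TG\bar z_k\|^2,\|B^TG\bar z_k\|^2\}},\qquad 0<\sigma_k<1,\tag{1.1}$$
and test the method on the next example, whose random entries we take to be independent and uniform.

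**Example 1.3** ([6, Example 4.1]). The entries of $A$ and $B$ are drawn from $[0,1]$, $C$ is the ball of radius $1/4$ about $0$, and $Q$ is a box with lower bounds $0$ and upper bounds in $[1,2]$.

The iteration counts in [6] range from 139 to 131045 and are not monotone in $J$. This raises a question: *how does the difficulty of this problem depend on $(J,N,M)$, and does the law of the entries matter?*

We answer it for the conic part of the example, namely
$$S=K:=\mathbb R^N\times\mathbb R^M_+,\qquad \Gamma:=K\cap\ker G.$$
A run on Example 1.3 is eventually a run on $K$ if the ball and the upper bounds are inactive at its limit. This is automatic when $0$ is the only solution. Conversely, every bounded run on $K$ becomes a run on Example 1.3 after scaling. The relevant quantity is Renegar's distance to ill-posedness [1, 14]:
$$\rho=\max\{\rho_P,\rho_D\},\qquad \rho_P=\min_{z\in K,\ \|z\|=1}\|Gz\|,\qquad \rho_D=\min_{\|u\|=1}\|P_KG^Tu\|.\tag{1.2}$$

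Without the sign constraint, $\rho$ is the smallest singular value. For standardized entries with finite fourth moment, the Bai–Yin law [2] then gives $\rho=|\sqrt J-\sqrt n|+o(\sqrt n)$, whatever their distribution. For cones and Gaussian entries, Gordon's theorem [9] gives lower bounds in which $n$ is replaced by an effective dimension; see [1]. Both minimizations in (1.2) are nonconvex, and the exactness of the bound for $\rho_P$ was recorded as an open problem in [16]. Oymak and Tropp [13] treated independent, symmetric, standardized entries. They proved that the feasibility threshold is universal and that the lower bound for $\rho_P$ persists. Their matching upper bound concerns minima over convex sets. For the SEP itself, linear convergence is known under regularity assumptions [15], with a rate expressed through the regularity constant.

We determine the limit of $\rho/\sqrt n$ on both sides of the threshold, for every bounded law and every mean, in proportional dimensions (Theorem 3.3). To our knowledge this formula is new. It shows that the Bai–Yin universality breaks down under a sign constraint, although the threshold does not move. Theorem 3.4 locates the breakdown. For instance, centered entries give Gordon's value at all aspect ratios if and only if they are symmetric. The entries of Example 1.3 never give it at all aspect ratios.

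Section 2 collects the tools. Section 3 contains the limit theorem and its consequences for Algorithm 1.2. Section 4 compares the formula with the computations reported in [6].

## 2. Preliminaries

We write $\mathbf 1$ for a vector of ones and $K^\circ$ for the polar cone. We use the standard identities
$$\|P_Kh\|=\max\{\langle b,h\rangle: b\in K,\ \|b\|\le1\}=\operatorname{dist}(h,K^\circ).$$
Moreover, $h-P_Kh$ lies in $K^\circ$ and is orthogonal to $P_Kh$, and $P_K$ is the gradient of $\frac12\|P_K\cdot\|^2$.

**Lemma 2.1.** *For $z\in K$ we have $\rho\operatorname{dist}(z,\Gamma)\le\|Gz\|$. If $\rho_D>0$, then $\Gamma\neq\{0\}$ and $\rho_P=0$.*

*Proof.* Clearly $\rho_P\operatorname{dist}(z,\Gamma)\le\rho_P\|z\|\le\|Gz\|$. Let $\rho_D>0$. The compact convex set $\{Gw:w\in K,\|w\|\le1\}$ has support function $\|P_KG^Tu\|$, so it contains the ball of radius $\rho_D$. Hence some $w\in K$ with $\|w\|\le\|Gz\|/\rho_D$ satisfies $z+w\in\Gamma$. For $z=(0,\mathbf 1)$ this point is nonzero. □

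From now on, $\xi$ is a bounded random variable with mean $0$ and variance $1$, and $g$ is an independent standard normal variable. The vectors $\mathbf g,\mathbf h$ are independent and standard normal. "With high probability" means with probability tending to $1$. The letters $c,c'$ denote positive constants that do not depend on $n$.

**Lemma 2.2** (Gordon [9]; see also [13, 16]). *Let $Y$ be a standard Gaussian matrix, $Z$ and $\mathcal B$ compact sets, $\Pi$ a linear map and $\psi$ a continuous function. For every real $t$,*
$$\mathbb P\Big(\min_{z\in Z}\max_{b\in\mathcal B}\{\langle b,Y\Pi z\rangle+\psi(z,b)\}<t\Big)\le2\,\mathbb P\Big(\min_{z\in Z}\max_{b\in\mathcal B}\{\|\Pi z\|\langle\mathbf g,b\rangle-\|b\|\langle\mathbf h,\Pi z\rangle+\psi(z,b)\}\le t\Big).$$

**Lemma 2.3** ([17, Chapters 4 and 5]). *Consider independent random variables, each distributed as $\xi$ or as $g$.*

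(i) *A matrix of such variables with $O(n)$ rows and columns has norm at most $c\sqrt n$ with probability at least $1-2e^{-n}$.*

(ii) *A convex 1-Lipschitz function of such variables deviates from its mean by more than $t$ with probability at most $c\,e^{-c't^2}$.*

Part (ii) combines Gaussian concentration in the normal variables with Talagrand's inequality in the bounded ones.

The next lemma is a special case of the state evolution theorem of Wang, Zhong and Fan [18] for rectangular matrices with independent entries. The Gaussian case goes back to [3, 4].

**Lemma 2.4.** *Let $\bar W$ be a $J\times n$ matrix of independent copies of $\xi/\sqrt n$, with $J/n\to\delta\in(0,\infty)$. Let $\omega_1,\dots,\omega_n$ be labels in a fixed compact box, independent of $\bar W$, whose empirical law converges almost surely to the law of $\Omega$. Let $f(h,\omega)$ be continuous and uniformly Lipschitz in $h$, and let $\lambda,u_0$ be nonzero numbers.*

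*Define centered Gaussian sequences $(H_t)$ and $(Y_t)$, independent of $\Omega$, by*
$$U_1=u_0,\quad U_{t+1}=-\lambda Y_t,\quad \mathbb EH_iH_j=\delta\,\mathbb EU_iU_j,\quad \mathbb EY_iY_j=\mathbb Ef(H_i,\Omega)f(H_j,\Omega).$$
*Assume that their covariance matrices are nonsingular, and put $m_t=\mathbb E\,\partial_hf(H_t,\Omega)$. Starting from $u^1=u_0\mathbf 1$ and $v^0=0$, let*
$$h^t=\bar W^Tu^t+\delta\lambda v^{t-1},\quad v^t_j=f(h^t_j,\omega_j),\quad y^t=\bar Wv^t-m_tu^t,\quad u^{t+1}=-\lambda y^t.\tag{2.1}$$
*Then, for fixed $t$, the empirical laws of the coordinates of $(\omega,h^1,\dots,h^t)$ and $(y^1,\dots,y^t)$ converge almost surely, in the quadratic Wasserstein distance, to the laws of $(\Omega,H_1,\dots,H_t)$ and $(Y_1,\dots,Y_t)$.*

## 3. The main results

We normalize the variance of the entries and assume:

(A1) $G=W+\mu\mathbf 1\mathbf 1^T$, where $\mu$ is fixed and the entries of $W$ are independent copies of $\xi$;

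(A2) $n\to\infty$, $N/n\to\nu\in(0,1)$ and $J/n\to\delta\in(0,\infty)$.

Let $\mathcal T=\mathbb R$ if $\mu\ne0$, and $\mathcal T=\{0\}$ if $\mu=0$. Define
$$\ell(x)=\nu x^2+(1-\nu)x_+^2,\qquad V(X)=\min_{\tau\in\mathcal T}\mathbb E\,\ell(X-\tau),\qquad\delta_*=V(g).$$
For a vector $a$ of any finite length with $\|a\|\le1$, put
$$s_a=\sqrt{1-\|a\|^2},\qquad X_a=\sum_ia_i\xi_i+s_ag,$$
where the $\xi_i$ are independent copies of $\xi$. The limit of $\rho/\sqrt n$ will be
$$R(\delta)=\begin{cases}\sqrt\delta-\sqrt{\delta_*},&\delta\ge\delta_*,\\[1mm] \displaystyle\inf_a\big\{\sqrt{V(X_a)}-s_a\sqrt\delta\big\},&\delta<\delta_*.\end{cases}\tag{3.1}$$

**Remark 3.1.**

(1) For $\mu=0$, $\delta_*=(1+\nu)/2$ is Wendel's threshold [19]. For $\mu\ne0$ it is the weak threshold of Donoho and Tanner [7].

(2) The choice $a=0$ gives Gordon's value $|\sqrt\delta-\sqrt{\delta_*}|$. A nonzero $a$ describes a vector $u$ in (1.2) that puts part of its norm on a few equations.

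(3) Jensen's inequality in the $\xi_i$, applied to the term $x_+^2$, gives
$$V(X_a)\ge\nu\|a\|^2+\delta_*s_a^2.\tag{3.2}$$
Consequently $R(\delta)>0$ whenever $\delta\ne\delta_*$.

We first prove a lower bound that serves for both $\rho_P$ and $\rho_D$. The idea of separating the large coordinates and exchanging the remaining entries for Gaussian ones is due to Oymak and Tropp [13]. Here we must also keep track of the contribution of the large coordinates.

**Lemma 3.2.** *Let $Y$ be a $q\times p$ matrix of independent copies of $\xi$, and let $K_1=\mathbb R^{q_1}\times\mathbb R_+^{q-q_1}$, where $p/n$, $q/n$ and $q_1/n$ have finite positive limits. Define $V_1$ as $V$, with $\lim q_1/q$ in place of $\nu$. For a nonempty closed set $Z$ of unit vectors in $\mathbb R^p$, put $w=\mathbb E\max_{z\in Z}\langle\mathbf h,z\rangle$ and*
$$\Psi(y)=\min_{\tau\in\mathcal T}\|P_{K_1}(y-\tau\mathbf 1)\|,\qquad\Lambda=\inf_a\big\{\sqrt{qV_1(X_a)}-\min(s_a\sqrt p,\,w)\big\}.$$
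*For every $\varepsilon>0$, with high probability $\min_{z\in Z}\Psi(Yz)\ge\Lambda-6\varepsilon\sqrt n$.*

*Proof.* Let
$$\mathcal B=\{b\in K_1:\ \|b\|\le1,\ \|b\|_\infty\le n^{-1/2}\log n,\ \mu\langle b,\mathbf 1\rangle=0\},\qquad\Psi_0(y)=\max_{b\in\mathcal B}\langle b,y\rangle.$$
The function $\Psi_0$ is convex and 1-Lipschitz, and $0\le\Psi_0\le\Psi$.

For a set $I$ of $\lceil n^{4/5}\rceil$ column indices, let $Z_I$ consist of the $z\in Z$ with $|z_j|\le n^{-2/5}$ for all $j\notin I$. There are $e^{o(n)}$ such sets, and they cover $Z$. Fix $I$ with $Z_I\neq\emptyset$ and put $F_0(Y)=\min_{z\in Z_I}\Psi_0(Yz)$. It suffices to prove, for large $n$ and uniformly in $I$, that
$$\mathbb P\big(F_0(Y)<\Lambda-6\varepsilon\sqrt n\big)\le e^{-cn}.\tag{3.3}$$

*Step 1: the columns in $I$.* For $a\in\mathbb R^I$ with $\|a\|\le1$, let $y_a=Y_Ia+s_a\mathbf g$. Its coordinates are independent copies of $X_a$, which is subgaussian uniformly in $a$. The shift $\tau$ that attains $\Psi(y_a)$ satisfies $|\tau|\sqrt{q_1}\le2\|y_a\|$. We apply the law of large numbers, uniformly on bounded intervals of $\tau$. With a probability tending to $1$ uniformly in $a$,
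$$\tau=O(1),\qquad\|y_a\|_\infty=O(\sqrt{\log n}),\qquad\Psi(y_a)^2=qV_1(X_a)+o(n).$$

On this event $b=P_{K_1}(y_a-\tau\mathbf 1)/\Psi(y_a)$ belongs to $\mathcal B$. Indeed, $V_1(X_a)\ge\lim q_1/q>0$, and for $\mu\neq0$ the optimality of $\tau$ gives $\langle b,\mathbf 1\rangle=0$. Thus $\Psi_0(y_a)=\Psi(y_a)$ on the event, and
$$\mathbb E\Psi_0(y_a)\ge\sqrt{qV_1(X_a)}-o(\sqrt n).$$

The set of vectors $(a,s_a)$ has a $1/n$-net with $e^{o(n)}$ points. Apply Lemma 2.3(ii) at these points, and Lemma 2.3(i) to the matrix $[Y_I\ \mathbf g]$. Outside an event of probability $e^{-cn}$,
$$\Psi_0(y_a)-\min(s_a\sqrt p,w)\ge\Lambda-\varepsilon\sqrt n\quad\text{for all }a.\tag{3.4}$$

*Step 2: Gaussian columns outside $I$.* Let $\tilde Y$ be obtained from $Y$ by replacing these columns with independent standard Gaussian ones. For $z\in Z_I$ and $a=z_I$, the number $\langle\mathbf h_{I^c},z_{I^c}\rangle$ is at most $s_a\|\mathbf h\|$. It is also at most $\max_{z'\in Z}\langle\mathbf h,z'\rangle+\|\mathbf h_I\|$. By concentration, outside an event of probability $e^{-cn}$ it is at most $\min(s_a\sqrt p,w)+\varepsilon\sqrt n$ for all $z$.

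Apply Lemma 2.2 conditionally on $Y_I$, with $\Pi z=z_{I^c}$ and $\psi(z,b)=\langle b,Y_Iz_I\rangle$. In view of (3.4),
$$\mathbb P\big(F_0(\tilde Y)<\Lambda-3\varepsilon\sqrt n\big)\le e^{-cn}.\tag{3.5}$$

*Step 3: exchange of the entries.* Take $1/n$-nets $Z'\subset Z_I$ and $\mathcal B'\subset\mathcal B$ with $e^{O(n\log n)}$ points. With $\beta=\sqrt n\log^2n$, define
$$F(Y)=-\frac1\beta\log\sum_{z\in Z'}\Big(\sum_{b\in\mathcal B'}e^{\beta\langle b,Yz\rangle}\Big)^{-1},\qquad U(Y)=\frac1{1+\exp\big(\sqrt n\,(F(Y)-\Lambda+5\varepsilon\sqrt n)\big)}.$$
On matrices of norm $O(\sqrt n)$ we have $|F-F_0|=o(\sqrt n)$. Therefore (3.5) and Lemma 2.3(i) give $\mathbb EU(\tilde Y)\le e^{-cn}$.

Regard $F$ and $U$ as functions of a single entry $(i,j)$ with $j\notin I$. On the nets, $|b_iz_j|\le\eta:=n^{-9/10}\log n$. Differentiation gives $|F^{(k)}|\le c\beta^{k-1}\eta^k$ for $k=1,2,3$. The first three derivatives of $1/(1+e^x)$ are bounded in modulus by the function itself. Hence, for large $n$,
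$$|U'|\le U,\qquad|U'''|\le c\sqrt n\,\beta^2\eta^3\,U=c\,n^{-6/5}(\log n)^7\,U.$$
In particular, $e^{-|x|}\le U(x)/U(0)\le e^{|x|}$. Since $\xi$ and $g$ have the same first two moments, Taylor's formula yields
$$\mathbb EU(\xi)\le\big(1+c\,n^{-6/5}(\log n)^7\big)\,\mathbb EU(g).$$

After $O(n^2)$ such exchanges we get $\mathbb EU(Y)\le e^{o(n)}\mathbb EU(\tilde Y)\le e^{-c'n}$. Finally, $U(Y)\ge1/2$ if $F_0(Y)<\Lambda-6\varepsilon\sqrt n$ and $\|Y\|\le c\sqrt n$. This proves (3.3). □

**Theorem 3.3.** *Assume* (A1) *and* (A2). *Then*
$$\rho/\sqrt n\to R(\delta)\quad\text{in probability}.$$
*With high probability, $\Gamma=\{0\}$ if $\delta>\delta_*$, and $\Gamma\ne\{0\}$ if $\delta<\delta_*$.*

*Proof.* We may assume $\|W\|\le c\sqrt n$. All error terms below are understood in probability.

*Step 1: lower bounds.* We have $G^Tu=W^Tu+\mu\langle\mathbf 1,u\rangle\mathbf 1$. Apply Lemma 3.2 with $Y=W^T$, $K_1=K$ and $Z$ the whole sphere. For $\delta<\delta_*$ this gives $\rho_D\ge(R(\delta)-o(1))\sqrt n$.

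Since $K$ contains a unit vector orthogonal to $\mathbf 1$, we have $\rho_P\le\|W\|$. A minimizer $z$ for $\rho_P$ therefore satisfies $\sqrt J\,|\mu\langle\mathbf 1,z\rangle|\le2\|W\|$. So it lies in
$$Z=\{z\in K:\|z\|=1,\ |\mu\langle\mathbf 1,z\rangle|\le c\}.$$
If $\tau_*$ attains $V(g)$, then this set has
$$w\le\mathbb E\|P_K(\mathbf h-\tau_*\mathbf 1)\|+O(1)\le\sqrt{n\delta_*}+o(\sqrt n).$$
Apply Lemma 3.2 with $Y=W$ and $K_1=\mathbb R^J$, for which $V_1(X_a)=1$. It gives $\rho_P\ge(\sqrt\delta-\sqrt{\delta_*}-o(1))\sqrt n$.

With Lemma 2.1, these bounds prove the assertions on $\Gamma$. They also show that, with high probability, $\rho=\rho_P$ for $\delta>\delta_*$ and $\rho=\rho_D$ for $\delta<\delta_*$.

*Step 2: test vectors.* We use message passing, as Montanari and Richard [11] did for nonnegative principal components. Fix $a\in\mathbb R^l$ with $s=s_a>0$. Let $\tau$ attain $V:=V(X_a)$, and put
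$$m=\nu+(1-\nu)\mathbb P(X_a>\tau)=\tfrac12\mathbb E\ell''(X_a-\tau).$$
In this step we assume that
$$s^2m\le V.\tag{3.6}$$

Let $\zeta=\sum_{i\le l}a_iW_i-\tau\mathbf 1$, where $W_i\in\mathbb R^n$ is the $i$th row of $W$. Let $\sqrt n\,\bar W$ consist of the other rows. Run (2.1) with
$$u_0=s/\sqrt\delta,\qquad\lambda=s/\sqrt{\delta V},\qquad v^t=P_K(h^t+\zeta).$$
The label $\omega_j$ consists of $\zeta_j$ and the indicator of $j\le N$. By induction, $\mathbb EH_t^2=s^2$, $\mathbb EY_t^2=V$ and $m_t=m$.

For jointly normal centered $H,H'$ with variance $s^2$ and correlation $q$, let
$$\Phi(q)=V^{-1}\mathbb Ef(H,\Omega)f(H',\Omega).$$
The Hermite expansion shows that $\Phi$ is a power series with nonnegative coefficients, with $\Phi(1)=1$ and $\Phi'(1)=s^2m/V\in(0,1]$. Also $\Phi(0)>0$, because $f$ has positive conditional mean on the constrained coordinates. Thus $\Phi$ generates a critical or subcritical branching process, and $q<\Phi(q)<1$ on $[0,1)$. The sequence $q_1=0$, $q_{t+1}=\Phi(q_t)$ therefore increases to $1$.

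For $i<j$, the correlation of $H_i$ and $H_j$ is $q_i$, and that of $Y_i$ and $Y_j$ is $q_{i+1}$. The first correlation matrix is the sum of the positive semidefinite matrix $(q_{\min(i,j)})$ and $\operatorname{diag}(1-q_i)$. It is nonsingular, and so is the second. Lemma 2.4 applies.

Write $\approx$ when the norm of the difference, divided by $\sqrt n$, tends to $0$ as first $n\to\infty$ and then $t\to\infty$. We have $v^t\approx v^{t-1}$ and $y^t\approx y^{t-1}$. Hence (2.1) gives
$$\zeta+\bar W^Tu^t\approx(1-\delta\lambda)v^t+(h^t+\zeta-v^t),\qquad\bar Wv^t\approx(1-m\lambda)y^t.\tag{3.7}$$
Here $h^t+\zeta-v^t\in K^\circ$, $\|v^t\|^2/n\to V$ and $\|y^t\|^2/n\to\delta V$.

For $t\ge2$, the vector $u=(a,u^t/\sqrt n)$ satisfies $\|u\|\to1$ and $\langle\mathbf 1,u\rangle=o(\sqrt n)$. If $\mu\ne0$, add to $u$ a multiple of $\mathbf 1$ of norm $o(1)$ so that $\mu\langle\mathbf 1,u\rangle=-\tau$. Then $G^Tu\approx\zeta+\bar W^Tu^t$. The first relation in (3.7) now shows that
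$$\rho_D/\sqrt n\le|1-\delta\lambda|\sqrt V+o(1)=\big|\sqrt{V(X_a)}-s_a\sqrt\delta\big|+o(1).\tag{3.8}$$
The last bound also holds when $s_a=0$. In that case take $u=(a,0)$, make the same correction and use the law of large numbers.

*Step 3: the choice of $a$.* Condition (3.6) is needed only at minimizers, and there it holds automatically.

**Case 1: $\delta\ge\delta_*$.** Take $a=0$. We have $\ell(x)=x\ell'(x)/2$, and $\tau\,\mathbb E\ell'(g-\tau)=0$ by the choice of $\tau$. Gaussian integration by parts gives
$$\delta_*=\tfrac12\mathbb E\,g\,\ell'(g-\tau)=m.\tag{3.9}$$
So (3.6) holds with equality.

If $\mu\ne0$, then $\langle\mathbf 1,v^t\rangle/n\to\frac12\mathbb E\ell'(g-\tau)=0$. A change of norm $o(\sqrt n)$ in the first $N$ coordinates makes $v^t$ orthogonal to $\mathbf 1$ and keeps it in $K$. On the resulting vector $G$ agrees with $W$. For every $\mu$, the second relation in (3.7) therefore gives
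$$\rho_P/\sqrt n\le|1-m\lambda|\sqrt\delta+o(1)=\sqrt\delta-\sqrt{\delta_*}+o(1).$$
When $\delta=\delta_*$, (3.8) also gives $\rho_D=o(\sqrt n)$.

**Case 2: $\delta<\delta_*$.** Fix a unit vector $e\in\mathbb R^l$ and put
$$D(\theta,s)=V\Big(\theta\sum_ie_i\xi_i+sg\Big)^{1/2}.$$
This function is positively homogeneous of degree one. It is differentiable away from the origin, since $\ell$ is $C^1$ and strongly convex.

Let $(\theta,s)$ minimize $D(\theta,s)-s\sqrt\delta$ on the half circle $\theta^2+s^2=1$, $s\ge0$. The minimum $R_e$ is positive by (3.2). Put $a=\theta e$. If $s>0$, Lagrange's rule and Euler's identity give
$$\partial_sD-\sqrt\delta=R_es.$$
On the other hand, $\partial_s(D^2)=\mathbb E\,g\,\ell'(X_a-\tau)=2sm$. Therefore
$$\frac{s^2m}{D}=s\sqrt\delta+R_es^2\le s\sqrt\delta+R_e=D,$$
which is (3.6). So (3.8) applies whether or not $s=0$, and $\rho_D/\sqrt n\le R_e+o(1)$. The infimum of $R_e$ over $l$ and $e$ is $R(\delta)$. □

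We next decide when the law of the entries matters. Define $\delta_c\ge0$ by
$$\sqrt{\delta_c}=\sup_{a\ne0}\frac{\big(\sqrt{\delta_*}-\sqrt{V(X_a)}\big)_+}{1-s_a}.$$

**Theorem 3.4.** *We have $R(\delta)=|\sqrt\delta-\sqrt{\delta_*}|$ for $\delta\ge\delta_c$, and $R(\delta)$ is strictly smaller for $0<\delta<\delta_c$. Moreover:*

(i) *The supremum of $\delta_c$ over all admissible $\xi$ is $(\delta_*-\nu)^2/\delta_*$. Thus Gordon's value is the limit for every bounded law if and only if $\delta\ge(\delta_*-\nu)^2/\delta_*$.*

(ii) *If $\mu=0$, then $\delta_c=0$ if and only if $\xi$ is symmetric.*

(iii) *If $\mu\ne0$ and $\xi$ is uniform, then for $\delta<\delta_*$*
$$R(\delta)=\min_{0\le\theta\le1}\Big\{V\big(\theta\xi+\sqrt{1-\theta^2}\,g\big)^{1/2}-\sqrt{\delta(1-\theta^2)}\Big\}.$$
*In this case $0<\delta_c\le(1-\nu)^2/(108\,\delta_*)$ for every $\nu$, and $\delta_c/\delta_*\to1$ as $\nu\to0$.*

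*Proof.* For $0\le\eta\le\delta_*$, the function $s\mapsto(\delta_*-\eta+\eta s^2)^{1/2}$ is convex and has slope $\eta/\sqrt{\delta_*}$ at $s=1$. Hence
$$V(X_a)\ge\delta_*-\eta\|a\|^2\ \text{ for all }a\quad\Longrightarrow\quad\delta_c\le\eta^2/\delta_*.\tag{3.10}$$
By (3.2) we may take $\eta=\delta_*-\nu$. This gives the upper bound in (i). In particular $\delta_c<\delta_*$, and the first assertion follows from (3.1).

(i) Let $\xi$ be a standardized Bernoulli variable with parameter $p$, and take the scalar $a=-\sqrt{1-s^2}$. Then $X_a\le sg+\sqrt{p/(1-p)}$. Consequently $V(X_a)$ tends to the right side of (3.2) as $p\to0$. Letting $s\to1$ afterwards shows that the bound is sharp.

(ii) Here $V(X_a)=\delta_*+\frac{1-\nu}2\mathbb EX_a|X_a|$. The last term vanishes if $\xi$ is symmetric.

Conversely, let $\delta_c=0$. Comparing $a$ with $-a$ shows that this term always vanishes. By scaling, $\mathbb E(\xi+tg)|\xi+tg|=0$ for all $t\ge0$. The identity $x|x|=\frac4\pi\int_0^\infty(ux-\sin ux)u^{-3}du$ turns this into
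$$\int_0^\infty u^{-3}\,\mathbb E\sin(u\xi)\,e^{-t^2u^2/2}\,du=0\qquad(t\ge0).$$
The function $u^{-3}\mathbb E\sin(u\xi)$ is integrable because $\xi$ is bounded and centered. By uniqueness of the Laplace transform it vanishes, so $\xi$ is symmetric.

(iii) The optimal shift solves $\nu\tau=(1-\nu)\mathbb E(X_a-\tau)_+$, so it is positive. Fix $\tau>0$ and put
$$\psi_s(x)=\tfrac12\mathbb E(|x+sg|-\tau)_+^2.$$
By symmetry, $\mathbb E(X_a-\tau)_+^2=\mathbb E\psi_{s_a}(\sum a_i\xi_i)$. The function $\psi_s$ is even, and $\psi_s''(x)=\mathbb P(|x+sg|>\tau)$ is nondecreasing in $|x|$. Hence $t\mapsto\psi_s(\sqrt t)$ is convex.

We now use scale mixtures of the uniform law, as in [10]. Each $\xi_i/\sqrt3$ is the first coordinate of an independent uniform point $\chi_i$ on the unit sphere of $\mathbb R^3$. By rotation invariance, $\sum a_i\xi_i$ has the law of $\Theta\xi$, where $\Theta=\|\sum a_i\chi_i\|$ is independent of $\xi$ and $\mathbb E\Theta^2=\|a\|^2$. Jensen's inequality gives $V(X_a)\ge V(X_{\|a\|})$. This proves the formula for $R$.

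Likewise $g$ has the law of $\Theta\xi$ for some $\Theta$ with $\mathbb E\Theta^2=1$ and support $[0,\infty)$. The convex function $t\mapsto\mathbb E\psi_0(\sqrt t\,\xi)$ vanishes near $0$ but not identically, so Jensen's inequality is strict. Thus $V(\xi)<\delta_*$, and $\delta_c>0$.

For the upper bound we use the identity $\mathbb E\,\xi\phi(\xi)=\frac12\mathbb E(3-\xi^2)\phi'(\xi)$. Put $Z_t=\theta(\sqrt t\,\xi+\sqrt{1-t}\,g)$. Since $0\le\psi_s''\le1$,
$$\frac d{dt}\mathbb E\psi_s(Z_t)=\frac{\theta^2}4\mathbb E(1-\xi^2)\psi_s''(Z_t)\ge-\frac{\theta^2}4\mathbb E(\xi^2-1)_+=-\frac{\theta^2}{\sqrt{108}}.$$
Integration gives $V(X_\theta)\ge\delta_*-\eta\theta^2$ with $\eta=(1-\nu)/\sqrt{108}$. The bound follows from (3.10) if $\eta\le\delta_*$, and from (i) otherwise.

Finally, the choice $\tau=\sqrt3$ gives $V(\xi)\le4\nu$, so $\sqrt{\delta_c}\ge\sqrt{\delta_*}-2\sqrt\nu$. As $\nu\to0$,
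$$\delta_*/\nu=\min_\tau\big\{1+\tau^2+(\nu^{-1}-1)\mathbb E(g-\tau)_+^2\big\}\to\infty,$$
and the last assertion follows. □

We return to Algorithm 1.2 with $S=K$. When all runs converge, its worst-case convergence factor is
$$r=\sup_{z_0,z_1\in K}\ \limsup_{k\to\infty}\|z_k-z_\infty\|^{1/k}.$$
The next theorem is deterministic.

**Theorem 3.5.** *Let $\rho>0$ and $\kappa=\|G\|^2/\rho^2$.*

(i) *Let $\alpha_k=\alpha\in[0,1)$ and $\gamma_k=\gamma\in(0,\|G\|^{-2})$, and put $\epsilon=\gamma\rho^2$. Every run converges to a point of $\Gamma$, and*
$$r\le1-\frac\epsilon{1-\alpha}+O_\alpha(\epsilon^2)\qquad(\epsilon\to0).$$
*This is an equality if $\Gamma=\{0\}$ or if $A$ is onto.*

(ii) *With the stepsize* (1.1) *and any $\alpha_k$,*
$$\Big(1+\frac{\sigma_k(1-\sigma_k)}{3\kappa}\Big)\operatorname{dist}(z_{k+1},\Gamma)^2\le\operatorname{dist}(\bar z_k,\Gamma)^2.$$

*Proof.* (i) Let $T=I-\gamma G^TG$, $(z,z')=\langle Tz,z'\rangle$ and $|z|^2=(z,z)$. Put
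$$f_k=\tfrac\gamma2\|Gz_k\|^2,\qquad d_k=z_k-z_{k-1},\qquad e_k=\bar z_k-z_{k+1}=\alpha d_k-d_{k+1}.$$
Since $z_{k+1}=P_KT\bar z_k$, we have $(e_k,z_{k+1}-z)\ge\gamma\langle Gz_{k+1},G(z_{k+1}-z)\rangle$ for all $z\in K$. In particular,
$$(e_k,z_{k+1}-p)\ge2f_{k+1}\quad(p\in\Gamma),\qquad(e_k,d_{k+1})\ge f_{k+1}-f_k.\tag{3.11}$$
The second inequality implies
$$f_{k+1}+\tfrac\alpha2|d_{k+1}|^2\le f_k+\tfrac\alpha2|d_k|^2-(1-\alpha)|d_{k+1}|^2.$$

As in [8], set $\hat z_k=z_k+\frac\alpha{1-\alpha}d_k$, so that $\hat z_{k+1}-\hat z_k=-e_k/(1-\alpha)$. Let $\varphi(z)=\frac12\min_{p\in\Gamma}|z-p|^2$, and let $p$ attain this minimum at $\hat z_{k+1}$. The convexity of $\varphi$ and (3.11) give
$$\varphi(\hat z_{k+1})-\varphi(\hat z_k)\le-\frac{(e_k,\hat z_{k+1}-p)}{1-\alpha}\le-\frac{2f_{k+1}}{1-\alpha}-\frac{\alpha(f_{k+1}-f_k)}{(1-\alpha)^2}.$$
Adding the last two displays, we obtain $L_k-L_{k+1}\ge\Delta_{k+1}$, where
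$$L_k=\varphi(\hat z_k)+\Big(1+\frac\alpha{(1-\alpha)^2}\Big)f_k+\frac\alpha2|d_k|^2,\qquad\Delta_k=\frac{2f_k}{1-\alpha}+(1-\alpha)|d_k|^2.$$

Lemma 2.1 gives $\sqrt{2\varphi(\hat z_k)}\le\sqrt{2f_k/\epsilon}+\frac\alpha{1-\alpha}|d_k|$. By the Cauchy–Schwarz inequality, $L_k\le(\frac{1-\alpha}{2\epsilon}+c_\alpha)\Delta_k$, where $c_\alpha$ depends only on $\alpha$. Thus $L_k$ decreases geometrically, with a ratio at most $1-\frac{2\epsilon}{1-\alpha}+O_\alpha(\epsilon^2)$. Since $\Delta_{k+1}\le L_k$, both the convergence and the upper bound follow.

For the lower bound, it is enough to find $p\in\Gamma$ and $v\ne0$ such that
$$p+tv\in K,\qquad P_KT(p+tv)=p+t(1-\epsilon)v\qquad(0\le t\le1).\tag{3.12}$$
Indeed, for small $\epsilon$ the equation $\vartheta^2=(1-\epsilon)((1+\alpha)\vartheta-\alpha)$ has a root $\vartheta=1-\frac\epsilon{1-\alpha}+O_\alpha(\epsilon^2)$. Then $z_k=p+\vartheta^kv$ is a run.

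**Case 1: $\Gamma=\{0\}$.** Here $\rho=\rho_P$. Let $p=0$ and let $v$ attain $\rho_P$. By optimality, $\rho^2v-G^TGv$ is normal to $K$ at $v$. This gives (3.12).

**Case 2: $A$ is onto.** Here $\rho=\rho_D>0$. Let $u$ attain $\rho_D$, and put $w=(w',w'')=P_KG^Tu$. Lagrange's rule gives $Gw=\rho^2u$. Choose $p=(p',w'')$ with $Ap'+Bw''=0$, and let $v=-w$. Then
$$T(p+tv)=p+t(1-\epsilon)v+t\epsilon\,(G^Tu-w).$$
The vector $G^Tu-w$ lies in $K^\circ$, vanishes in the first $N$ coordinates and is orthogonal to $w$. It is therefore normal to $K$ along the segment from $p$ to $p+v$. This gives (3.12).

(ii) Write $\sigma=\sigma_k$ and $e=\sqrt{\gamma_k}\,\|G\bar z_k\|$. Let $b=\gamma_kG^TG\bar z_k$ and $b'=\bar z_k-b-z_{k+1}$, with $e=0$ and $b=0$ if $G\bar z_k=0$. By (1.1), $\|b\|^2\le2\sigma e^2$ and $\|G\bar z_k\|\le\|G\|e/\sqrt\sigma$. For $p\in\Gamma$, the projection inequality gives
$$\|z_{k+1}-p\|^2\le\|\bar z_k-p\|^2-\Delta,\qquad\Delta=2(1-\sigma)e^2+\|b'\|^2.$$
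Moreover, by the Cauchy–Schwarz inequality,
$$\frac{\|Gz_{k+1}\|^2}{\|G\|^2}\le\big((\sigma^{-1/2}+\sqrt{2\sigma})e+\|b'\|\big)^2\le\frac{3\Delta}{\sigma(1-\sigma)}.$$
Take $p=P_\Gamma\bar z_k$ and apply Lemma 2.1. □

**Corollary 3.6.** *Let the entries of $A$ and $B$ be independent and uniform on $[0,1]$. Assume* (A2) *with $\delta\ne\delta_*$, where $\delta_*$ and $R$ are computed for uniform $\xi$ and $\mu\neq0$. Then $\kappa/J\to3/R(\delta)^2$ in probability.*

*Take $S=K$, a fixed inertia $\alpha\in[0,1)$, and $\gamma=\bar\gamma/\|G\|^2$ with fixed $\bar\gamma\in(0,1)$. If $J\le N$ or $\delta>\delta_*$, then*
$$J(1-r)\to\frac{\bar\gamma\,R(\delta)^2}{3(1-\alpha)}\quad\text{in probability}.$$
*In the remaining range, the right side is an asymptotic lower bound for $J(1-r)$.*

*Proof.* The matrix $\sqrt{12}\,G$ satisfies (A1) with $\mu=\sqrt3$. By Lemma 2.3(i), its squared norm is $3Jn(1+o(1))$. If $J\le N$, then $A$ is almost surely onto. Now apply Theorems 3.3 and 3.5. □

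We have not determined the exact factor when $N<J<n\delta_*$, nor for the stepsize (1.1).

## 4. Comparison with published numerical results

We made no new experiments. Instead, we evaluate our formula at the dimensions used in [6]. By (3.9), the critical number of equations is
$$J_*=n\delta_*=N+M\,\mathbb P(g>\tau),\qquad\text{where}\quad N\tau=M\,\mathbb E(g-\tau)_+.$$
For the three pairs $(N,M)$ in [6], Theorem 3.4(iii) gives $n\delta_c<1$. All fifteen tests therefore lie in the range where Gordon's value applies, and Corollary 3.6 suggests the approximation
$$\kappa\approx\hat\kappa=\frac{3J(N+M)}{(\sqrt J-\sqrt{J_*})^2}.$$

**Table 1.** Values of $\hat\kappa$. In parentheses is the iteration count reported in [6] for the method without inertia, divided by $\hat\kappa$.

| $(N,M)$ | $J_*$ | $J=20$ | $J=40$ | $J=60$ | $J=80$ | $J=100$ |
|---|---|---|---|---|---|---|
| (50, 50) | 69.6 | 400 (1.8) | 3000 (1.6) | 51000 (0.5) | 66000 (0.2) | 11000 (12) |
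| (80, 100) | 117.3 | 270 (0.7) | 1100 (1.6) | 3400 (1.0) | 12000 (0.9) | 78000 (0.3) |
| (200, 150) | 261.8 | 150 (1.0) | 430 (2.3) | 890 (2.7) | 1600 (2.3) | 2700 (1.9) |

In the eleven tests with $J\le N$, the reported counts range from 150 to 11198, while the ratios stay between about $0.7$ and $2.7$. The formula is also not monotone in $J$: it blows up at $J_*$, which only the first row crosses. It does not account for the large count at $(J,N,M)=(100,50,50)$.

This comparison is only indicative. The reported runs are single small instances, they use the stepsize (1.1), and the ball may be active at their limits.
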